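# The Isospectrality of Polynomial Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial neural networks (PNNs) interleave ReLU layers with Hadamard products. In the Neural Tangent Kernel (NTK) regime, their training is governed by one eigenvalue per frequency, and these eigenvalues depend on where the products are placed. We ask the inverse question: does the spectrum determine the placement? It does not. We move a product across a ReLU without changing the NTK. We then show that the high-frequency spectrum determines the correlation angle of every ReLU layer, at any depth, up to a rational factor, and that every positive rational factor occurs. This yields a sharp threshold. If each pre-activation has degree at most $N$ in the earlier layers and owes less than a fraction $\sin(\pi/2N)$ of its variance to its bias, then the spectrum determines which layers are multiplied together. For $N\ge2$, no larger constant works.

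## 1 Introduction

A sufficiently wide network trains like a kernel method [12]. On uniform spherical data, it learns the harmonics of frequency $k$ at a speed set by an eigenvalue $\mu_k$ of its NTK [5]. The sequence $(\mu_k)$ is therefore a complete record of its spectral bias [14] in this regime.

Choraria et al. [8] studied this sequence for $\Pi$-Nets [9], a family of PNNs built from Hadamard products. They stopped at two layers. Their Remark 3 explains why: fixing the depth and the degree does not fix the kernel, which also depends on where the multiplications sit.

This suggests a question in the spirit of Kac [13]: *can one hear where the multiplications are?* The usual spectral invariants are too coarse to answer it, since the decay exponent of $\mu_k$ does not even reveal the depth of a ReLU network [4]. We study the question for $\Pi$-Nets on arbitrary computation graphs, with arbitrary variances and learning rates. Our contributions are the following.

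1. We construct two networks with the same NTK, each with one ReLU layer and one product. One multiplies before the ReLU and the other after it (Theorem 1).
2. We find the mechanism behind every such coincidence. If two spectra agree to a sufficiently high polynomial order, the networks have the same depth, and their layers have the same correlation angles up to rational factors (Theorem 2). For layers of depth one with nonzero biases, this condition is also sufficient for isospectral networks to exist (Theorem 3).
3. We determine how much bias is needed for the ambiguity to appear (Theorem 4). In particular, the placement can always be heard in the bias-free setting of [8].

## 2 Related Work

**Spectra of ReLU networks**: Deep and shallow ReLU networks on $\mathbb S^d$ share the decay $k^{-d-1}$ and the same function space, up to parity constraints [4, 6]. The same holds for residual networks [3]. Theorem 2 shows that the depth, although absent from this exponent, is determined by finitely many orders of the high-frequency behavior.

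**Polynomial neural networks**: The NTK of two-layer $\Pi$-Nets was derived in [8] and extended to higher degree in [19]. We do not use the eigenvalue lower bounds stated there. They cannot hold for $d\ge4$, because $\mu_k$ has multiplicity of order $k^{d-1}$ and the kernel has finite trace.

**Inverse problems**: If the activation may be redesigned, consecutive layers can be merged [10], and one hidden layer can reproduce a deep NTK on the sphere [18]. We keep the activation fixed and vary the graph. D. Yang [20] gives learning problems for quadratic networks that share an initial tangent spectrum, without pointwise equality of the kernels. Fefferman [11] and Rolnick and Kording [16] recover finite networks from the functions they compute. We know of no published work on the inverse spectral problem for Hadamard products.

**Functional transcendence**: Our tools are Ax's theorem [2] and the polynomial Pell equation, which goes back to Abel [1]. Induction along a tower of logarithms is a standard device in the theory of elementary functions [15].

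## 3 Analysis of Isospectral Networks in the NTK Regime

We define the networks and their kernels, exhibit an isospectral pair, and then describe what the spectrum determines. The proofs are in the Appendix.

**Notation**: Inputs lie on $\mathbb S^d$ with $d\ge1$, and $u=\langle x,x'\rangle$. We write $\sigma$ for the ReLU, $*$ for the Hadamard product, and $T_j$ for the Chebyshev polynomial with $T_j(\cos\theta)=\cos j\theta$. A polynomial is *positive* if it is nonzero and has nonnegative coefficients. Two nonzero functions are *commensurable* if one is a rational multiple of the other.

### 3.1 $\Pi$-Net Formulation

A *$\Pi$-Net* of width $m$ is a finite acyclic graph whose sources are the input $x$ and the constant $1$. It has three kinds of gates.

- A **dense gate** computes $\sum_e\sqrt{v_e/m_e}\,W_eg_e$ from earlier nodes $g_e$. Here $m_e=m$ if $g_e$ is a gate, and $m_e=1$ if it is a source. Each edge has its own standard Gaussian matrix $W_e$, a variance $v_e>0$ and a learning rate $\eta_e>0$. An edge from the constant is a bias.
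- A **ReLU gate** computes $\sqrt2\,\sigma(h)$, where $h$ is a dense gate that depends on $x$.
- A **product gate** computes $g_1*\dots*g_j$. Each factor is a dense gate or the ReLU of one, and these dense gates are distinct.

The output is a dense gate of width one, and every gate has a path to it. This covers the two-layer model of [8]. It also covers the recursive and product-of-polynomials models of [9], with ReLUs applied to any of their linear maps.

### 3.2 The Neural Tangent Kernel

As $m\to\infty$, each node has a covariance $\Sigma(u)$ and a tangent kernel $\Theta(u)$, in which the gradient in $W_e$ is weighted by $\eta_e$. By homogeneity, we may rescale variances so that $\Sigma_h(1)=1$ whenever $h$ feeds a ReLU. The sources have $(\Sigma,\Theta)=(u,0)$ and $(1,0)$. The standard rules [7, 21], which we take as the definition, are

$$
\begin{aligned}
\text{dense:}\quad&\Sigma=\textstyle\sum_ev_e\Sigma_e, &&\Theta=\textstyle\sum_ev_e(\Theta_e+\eta_e\Sigma_e),\\
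\text{product:}\quad&\Sigma=\textstyle\prod_i\Sigma_i, &&\Theta=\textstyle\sum_i\Theta_i\prod_{l\ne i}\Sigma_l,\\
\text{ReLU:}\quad&\Sigma=y(\theta), &&\Theta=z(\theta)\,\Theta_h.
\end{aligned}\tag{1}
$$

Here $\theta=\arccos\Sigma_h$ is the correlation *angle* of the ReLU gate, and

$$
z(\theta)=1-\frac\theta\pi,\qquad y(\theta)=z(\theta)\cos\theta+\frac{\sin\theta}{\pi}.\tag{2}
$$

The NTK $\Theta_A$ of a network $A$ is the tangent kernel of its output. Let $\mu_k^A$ be its eigenvalue on spherical harmonics of degree $k$. Networks $A$ and $B$ are *isospectral* if $\mu_k^A=\mu_k^B$ for all $k$, or equivalently if $\Theta_A=\Theta_B$.

To make "placement" precise, run (1) symbolically. Write $Y_0$ for $u$. If the argument of a ReLU gate has symbolic covariance $P$, write $Y_P$ and $Z_P$ for its $y$ and $z$. We call $P$ a **layer**, write $\theta_P$ for its angle, and let $\mathcal L(A)$ be the set of layers of $A$. Gates with the same $P$ count as one layer, even in different networks.

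A layer is a nonconstant positive polynomial in $Y_0$ and earlier variables $Y_Q$, with $P(1,\dots,1)=1$. Its monomials list the earlier layers that are multiplied on the way to that ReLU. Its **bias** is its constant term $P(0)$. Its **depth** is one more than the largest depth of its variables, where $Y_0$ has depth $0$. The symbolic covariance of the output is the **output polynomial**.

For example, the network of [8] has the single layer $Y_0$ and output polynomial $\frac12Y_{Y_0}^2$. Multiplying two linear maps before the ReLU gives the layer $Y_0^2$ instead.

Let $\hat\Theta_A(Y,Z)$ be the symbolic NTK. Since (1) involves no cancellation, induction over the gates gives three facts.

- **(F1)** $\hat\Theta_A$ is a positive polynomial, and it contains $Z_P$ for every $P\in\mathcal L(A)$.
- **(F2)** In each monomial, the $Z$-factors have pairwise distinct depths.
- **(F3)** $\hat\Theta_A(Y,0)$ has the same monomials as the output polynomial.

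### 3.3 Isospectral $\Pi$-Kernels

Consider the following networks, in which the $b_i$ are standard Gaussian vectors:

$$
f_A=\frac{\sqrt2\,W_4\sigma(h)+W_5h}{\sqrt m},\qquad h=\frac1{\sqrt8}\Big(\frac{W_3[(W_1x)*(W_2x+\sqrt6\,b_2)]}{\sqrt m}+b_3\Big),
$$

$$
f_B=\sqrt{\frac2m}\,W_3[\sigma(g_1)*g_2],\qquad g_i=\frac{W_ix+\sqrt3\,b_i}{2}.
$$

Both are piecewise quadratic. Network $A$ multiplies first, and its pieces meet along quadrics. Network $B$ is a gated linear unit [17], and its pieces meet along hyperplanes.

**Theorem 1.** *Use learning rate $35$ for $b_3$ in $A$, rate $14$ for $W_1,b_1$ in $B$, and rate $1$ elsewhere. With $G=(3+u)/4$ and $\alpha=\arccos G$,*

$$
\Theta_A=\Theta_B=16\,G^2\Big(1-\frac\alpha\pi\Big)+\frac{\sin2\alpha}{\pi}.
$$

**Remark 1** Unequal rates are only a convenience. An extra dense gate with $v=\eta=1$ maps $(\Sigma,\Theta)$ to $(\Sigma,\Theta+\Sigma)$. Stacking such gates gives an isospectral pair in which all rates equal one.

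### 3.4 Inverse spectral analysis

In Theorem 1, the angle of $A$ is exactly twice the angle of $B$. Our main result shows that relations of this kind hold in every isospectral pair.

**Theorem 2.** *For all $n$ and $d$ there is an exponent $M$ with the following property. Let $A$ and $B$ be $\Pi$-Nets with at most $n$ edges, and suppose that*

$$
\mu_k^A-\mu_k^B=O(k^{-M})\qquad(k\to\infty).\tag{3}
$$

*Then for every layer $P$ of either network, the other has a layer $\tilde P$ of the same depth with*

$$
\theta_{\tilde P}=\frac{\tilde a}{a}\,\theta_P\qquad\text{for some integers }1\le a\le\deg P,\quad1\le\tilde a\le\deg\tilde P.
$$

*In particular, $A$ and $B$ have the same ReLU depth.*

The proof shows that incommensurable angles are algebraically independent. We can therefore differentiate the kernel with respect to one commensurability class, and positivity prevents this derivative from vanishing.

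**Remark 2** At $u=0$, every angle lies in $(0,\pi/2]$. This bounds $\tilde a$ in terms of $P$. Hence only finitely many functions occur as angles in the networks isospectral to a given $A$, however large those networks are.

The rational factors cannot be removed.

**Theorem 3.** *Let $\mathcal A$ and $\mathcal B$ be finite nonempty sets of nonconstant positive polynomials $P(u)$ with $P(1)=1$ and $P(0)>0$. Isospectral $\Pi$-Nets with $\mathcal L(A)=\mathcal A$ and $\mathcal L(B)=\mathcal B$ exist if and only if each angle $\arccos P$ from either set is commensurable with an angle from the other.*

Such sets are easy to produce. Let $G=t+(1-t)u$ with $\cos(\pi/2N)<t<1$. For $j\le N$, all roots of $T_j$ are real and smaller than $t$. Therefore

$$
T_1(G),\ \dots,\ T_N(G)\tag{4}
$$

are layers with nonzero biases, and their angles are $j\arccos G$. In particular, every positive rational factor occurs in Theorem 2.

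The layers in (4) rely on biases. The last theorem says how large a bias is needed.

**Theorem 4.** *Suppose that every layer of $A$ and $B$ has degree at most $N$ and bias less than $\sin(\pi/2N)$.*

1. *If (3) holds, then $\mathcal L(A)=\mathcal L(B)$.*
2. *The networks are isospectral if and only if $\hat\Theta_A=\hat\Theta_B$ as polynomials. In that case, their output polynomials have the same monomials.*
3. *For $N\ge2$, both statements fail if $\sin(\pi/2N)$ is replaced by any larger number.*

**Remark 3** The bound $N$ concerns only the products formed between one ReLU and the next. The depth, the total degree and the output polynomial are unrestricted. For quadratic blocks the threshold is $1/\sqrt2$, and network $B$ of Theorem 1 has bias $3/4$.

## 4 Worked examples

The results are exact, so we illustrate them by calculation and report no experiments.

### 4.1 Placements without biases

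Take a bias-free ReLU network of depth $L$. Before its $\ell$-th pre-activation, multiply the features by $n_\ell$ fresh linear maps of the input. The layers are $P_1=Y_0^{n_1+1}$ and $P_\ell=Y_0^{n_\ell}Y_{P_{\ell-1}}$.

All placements with the same sum $\sum_\ell n_\ell$ have the same depth and degree. Their layer sets differ, so by Theorem 4 their spectra are pairwise distinct. No tuning of variances or learning rates makes one placement imitate another, even up to an error that decays faster than every power of $k$.

### 4.2 Matching the covariance as well

Let $G=(7+u)/8=\cos\alpha$. For $j=1,2,3$, put $P_j=T_j(G)$, $y_j=y(j\alpha)$ and $z_j=z(j\alpha)$. The $P_j$ are layers by (4). Comparing the coefficients of $1$, $\alpha$ and $\sin\alpha$ gives

$$
\begin{aligned}
y_3+(4G^2+1)\,y_1&=4G\,y_2+2G,\\
P_3z_3+(4G^2+1)\,P_1z_1&=4G\,P_2z_2+2G.
\end{aligned}\tag{5}
$$

For a positive polynomial $R(u)$, multiply a gate with kernels $(R,R)$ by the ReLU of a gate with kernels $(P_j,P_j)$. Such gates exist by Lemma 5. An output edge with $v=\eta=1$ then contributes $(Ry_j,\ 2Ry_j+RP_jz_j)$.

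Build $A$ in this way from the left side of (5). Build $B$ from the right side, adding an affine term with kernels $(2G,6G)$. By (5), the networks have the same covariance and the same NTK, although they have no layer in common.

Since $dy/d(\cos\theta)=z$, replacing $x$ by a gate with kernels $(\Sigma_0,\Theta_0)$, where $\Sigma_0(1)=1$, turns $(\Sigma,\Theta)$ into $(\Sigma\circ\Sigma_0,\ \Theta\circ\Sigma_0+(\Sigma'\circ\Sigma_0)\Theta_0)$. With outputs of width $m$, the two blocks can thus be exchanged inside any larger network. Isospectrality therefore occurs at every depth.

## 5 Discussion

The spectrum of a $\Pi$-Net always determines its ReLU depth, and it determines its angles up to rational factors. Multiplication can change an angle by such a factor only when some layer has a bias of at least $\sin(\pi/2N)$. Below that level, the spectrum determines the placement.

Our statements concern infinite width and unshared weights, with ReLUs applied to dense gates. The exponent $M$ comes from Hilbert's basis theorem and is not explicit, so we obtain no recovery guarantee from noisy eigenvalues. The converse in Theorem 3 is complete only at depth one. Finally, the pair in Section 4.2 may be useful as an experimental control: both limiting kernels agree, so any systematic difference in training must arise outside the kernel regime.

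## References

[1] N. H. Abel. Über die Integration der Differential-Formel $\rho\,dx/\sqrt R$, wenn $R$ und $\rho$ ganze Functionen sind. *J. Reine Angew. Math.* 1, 1826.

[2] J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.

[3] Y. Belfer, A. Geifman, M. Galun, R. Basri. Spectral analysis of the neural tangent kernel for deep residual networks. arXiv:2104.03093.

[4] A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.

[5] Y. Cao, Z. Fang, Y. Wu, D.-X. Zhou, Q. Gu. Towards understanding the spectral bias of deep learning. *IJCAI*, 2021.

[6] L. Chen, S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. *ICLR*, 2021.

[7] Y. Cho, L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

[8] M. Choraria, L. Dadi, G. Chrysos, J. Mairal, V. Cevher. The spectral bias of polynomial neural networks. *ICLR*, 2022.

[9] G. Chrysos et al. $\Pi$-nets: Deep polynomial neural networks. *CVPR*, 2020.

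[10] A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks. *NeurIPS*, 2016.

[11] C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10, 1994.

[12] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

[13] M. Kac. Can one hear the shape of a drum? *Amer. Math. Monthly* 73, 1966.

[14] N. Rahaman et al. On the spectral bias of neural networks. *ICML*, 2019.

[15] R. Risch. Algebraic properties of the elementary functions of analysis. *Amer. J. Math.* 101, 1979.

[16] D. Rolnick, K. Kording. Reverse-engineering deep ReLU networks. *ICML*, 2020.

[17] N. Shazeer. GLU variants improve Transformer. arXiv:2002.05202.

[18] J. Simon, S. Anand, M. DeWeese. Reverse engineering the neural tangent kernel. *ICML*, 2022.

[19] Y. Wu, Z. Zhu, F. Liu, G. Chrysos, V. Cevher. Extrapolation and spectral bias of neural nets with Hadamard product. *NeurIPS*, 2022.

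[20] D. Yang. Spectral indistinguishability and learning-curve identifiability in quadratic networks. arXiv:2610.20678.

[21] G. Yang. Tensor Programs II: Neural tangent kernel for any architecture. arXiv:2006.14548.

# Appendix

## A A Primer on Transcendence and Pell's Equation

**Lemma 1** (Ax [2], Theorem 3). *Let $\theta_1,\dots,\theta_s$, with $s\ge1$, be holomorphic germs in one variable that vanish at $0$ and are linearly independent over $\mathbb Q$. Then $\mathbb C(\theta_1,\dots,\theta_s,e^{i\theta_1},\dots,e^{i\theta_s})$ has transcendence degree at least $s+1$ over $\mathbb C$.*

The next lemma is a form of the classical fact that the solutions of a polynomial Pell equation form a group of rank at most one.

**Lemma 2.** *Let $\mathbb F$ be a field of characteristic zero. Let $P,\tilde P\in\mathbb F[X_1,\dots,X_s]$ be nonconstant, with $X_1$ occurring in $P$, and let $H\ne0$ be a polynomial free of $X_1$. In $\mathbb F(X_1,\dots,X_s)$:*

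1. *$H(1-P^2)$ is not a square.*
2. *If $H(1-P^2)(1-\tilde P^2)$ is a square, then $T_{\tilde a}(P)=T_a(\tilde P)$ for some integers $a,\tilde a\ge1$.*

*Proof.* Replace $\mathbb F$ by the algebraic closure of $\mathbb F(X_2,\dots,X_s)$. There is now one variable $X$, and all nonzero constants are squares.

If $P^2-1=R^2$, then $R$ is a polynomial and $(P-R)(P+R)=1$. This forces $P$ to be constant, which proves part 1. It also shows that $\tilde P$ contains $X$ in part 2.

For part 2, write $P^2-1=DR^2$ and $\tilde P^2-1=D\tilde R^2$ with the same squarefree $D$. The degree of $D$ is even and positive, so $\sqrt D$ is a Laurent series in $1/X$ of positive degree.

Put $p=\deg P$ and $\tilde p=\deg\tilde P$. The two series $P\pm R\sqrt D$ have product $1$ and sum $2P$. We may therefore choose signs so that $E=P+R\sqrt D$ has degree $p$ and $\tilde E=\tilde P+\tilde R\sqrt D$ has degree $\tilde p$.

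The series $\varepsilon=E^{\tilde p}\tilde E^{-p}$ has the form $U+V\sqrt D$ with polynomials $U,V$, and $\varepsilon^{-1}=U-V\sqrt D$. Both have degree zero, so $V=0$ and $\varepsilon^2=1$. Thus $E^{2\tilde p}=\tilde E^{2p}$. Adding the inverses gives $T_{2\tilde p}(P)=T_{2p}(\tilde P)$. ∎

## B Proof of Theorem 1: Moving a Product across a ReLU

Note that $u(u+6)=16G^2-9$. In network $A$, the rules (1) give

$$
\Sigma_h=\frac{u(u+6)+1}{8}=2G^2-1,\qquad\Theta_h=\frac{3u(u+6)+35}{8}=6G^2+1.
$$

Since $\alpha\le\pi/3$, the angle of $A$ is $2\alpha$. Using (2) and $1+z(2\alpha)=2z(\alpha)$,

$$
\begin{aligned}
\Theta_A&=y(2\alpha)+z(2\alpha)\Theta_h+\Sigma_h+\Theta_h\\
&=(1+z(2\alpha))(\Sigma_h+\Theta_h)+\frac{\sin2\alpha}{\pi}=16G^2z(\alpha)+\frac{\sin2\alpha}{\pi}.
\end{aligned}
$$

In network $B$, the gates $g_1$ and $g_2$ have kernels $(G,14G)$ and $(G,G)$. Hence

$$
\Theta_B=2G\,y(\alpha)+14G^2z(\alpha)=16G^2z(\alpha)+\frac{2G\sin\alpha}{\pi}=\Theta_A.\qquad∎
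$$

## C Proof of Theorem 2: Recovering the Angles

### C.1 From eigenvalues to a symmetry

Put $u=\cos\vartheta$. For a germ $F$ at $\vartheta=0$, write $\dot F=F'(0)$ and $F^*(\vartheta)=F(-\vartheta)$.

**Lemma 3.** *For small $\vartheta\ge0$, each $\theta_P$ agrees with a holomorphic germ satisfying $\theta_P(0)=0$ and $\dot\theta_P>0$. If $P$ has depth one, then $\theta_P^*=-\theta_P$.*

*Proof.* We have $y(\theta)=1-\theta^2/2+O(\theta^3)$. By induction, every argument of $P$ is a germ $1-c\vartheta^2+O(\vartheta^3)$ with $c>0$. Since $P$ is positive and nonconstant, $(1-P)/2=(c_P\vartheta/2)^2(1+\vartheta F)$ with $c_P>0$ and $F$ holomorphic. Therefore

$$
\theta_P=2\arcsin\Big(\frac{c_P\vartheta}{2}\sqrt{1+\vartheta F}\Big).\tag{6}
$$

At depth one, $1+\vartheta F$ is even, so $\theta_P$ is odd. ∎

We now regard angles and kernels as germs. For $|u|<1$, every layer takes values in $(-1,1)$, so the angles are real analytic there. A linear relation between the germs $\theta_P$ therefore holds on all of $[-1,1]$.

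**Lemma 4.** *There is $M=M(n,d)$ such that (3) implies*

$$
\Theta_A-\Theta_A^*=\Theta_B-\Theta_B^*.\tag{7}
$$

*Proof.* Fix the two graphs and put $\Delta=\Theta_A-\Theta_B$. View its Taylor coefficients as functions of the admissible variances and rates. By (1) and (6), they lie in the $\mathbb R$-algebra generated by the $v_e$, the $\eta_e$, and the slopes $c_P^{\pm1}$ of the ReLU gates.

This algebra is finitely generated, hence Noetherian. The ideal generated by all odd coefficients of $\Delta$ is thus generated by those of order at most some $J$. There are finitely many graphs with at most $n$ edges, so one $J$ serves for all pairs.

Take $M=J+d+1$. The Mercer expansion of $\Delta$ is

$$
\sum_k(\mu_k^A-\mu_k^B)\,D_k\,C_k(\cos\vartheta).
$$

Here $D_k=O(k^{d-1})$ is the multiplicity, and $C_k$ is the Gegenbauer polynomial with $C_k(1)=1$. The function $C_k(\cos\vartheta)$ is a trigonometric polynomial of degree $k$ bounded by $1$. By Bernstein's inequality, its $j$-th derivative is bounded by $k^j$.

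Under (3), the series is therefore an even $C^J$ function on $\mathbb R$. It agrees with the germ $\Delta$ for small $\vartheta\ge0$. The odd coefficients of $\Delta$ vanish up to order $J$, and hence to all orders. ∎

### C.2 Relations between angles

In the rest of Appendix C, an *angle* is either a *direct* germ $\theta_P$ or a *mirrored* germ $\theta_P^*$, where $P\in\mathcal L(A)\cup\mathcal L(B)$. Both carry the depth of $P$. Direct angles have positive slope, and mirrored angles have negative slope. In either case,

$$
\cos\theta=P\big(u,(y(\psi))_\psi\big),\tag{8}
$$

where the $\psi$ are angles of smaller depth and of the same kind as $\theta$.

Let $V_r$ be the $\mathbb Q$-span of the angles of depth at most $r$, with $V_0=0$. Let $K_r$ be the algebraic closure of $\mathbb C(u,V_r)$ inside a fixed algebraic closure of the field of meromorphic germs. Put $K_{-1}=\mathbb C$. Induction using (2) and (8) gives

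$$
e^{i\theta},\ \cos\theta,\ \sin\theta\in K_{r-1}\qquad\text{for all }\theta\in V_r.\tag{9}
$$

By Lemma 1, $K_r$ has transcendence degree at least $1+\dim V_r$. Consequently,

$$
u\text{ and any basis of }V_r\text{ are algebraically independent over }\mathbb C.\tag{10}
$$

Every $\mathbb Q$-linear map $V_r\to\mathbb C$ therefore extends to a derivation $\delta$ of $K_r$ that vanishes on $\mathbb C(u)$. If the map vanishes on $V_s$, then $\delta$ vanishes on $K_s$. If $\delta\cos\theta=0$, then also $\delta\sin\theta=0$, and (2) gives

$$
\delta z(\theta)=-\frac{\delta\theta}{\pi},\qquad\delta y(\theta)=-\cos\theta\,\frac{\delta\theta}{\pi}.\tag{11}
$$

**Proposition 1.** *For every $r\ge1$:*

1. *Pairwise incommensurable angles of depth $r$ are linearly independent over $\mathbb Q$ modulo $V_{r-1}$. In particular, commensurable angles have the same depth.*
2. *If angles $\theta,\tilde\theta$ of depth $r$, belonging to $P,\tilde P$, are commensurable, then $\tilde\theta=\pm(\tilde a/a)\theta$ with $1\le a\le\deg P$ and $1\le\tilde a\le\deg\tilde P$.*
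3. *If $r\ge2$, no direct angle of depth $r$ is commensurable with a mirrored angle.*

*Proof.* We use induction on $r$. Put $\mathbb F=K_{r-2}$. If $r=1$, let $\beta=(u)$. Otherwise, let $\beta$ list one angle from each commensurability class of depth $r-1$.

By the induction hypothesis and (10), $\beta$ is algebraically independent over $\mathbb F$. By (2), (8) and (9), each angle $\theta$ of depth $r$ has $\cos\theta\in\mathbb F[\beta]$, of degree at most $\deg P$.

*This polynomial is nonconstant.* For $r=1$ this is clear. For $r\ge2$, let $\delta$ be the derivation of $K_{r-1}$ that vanishes on $\mathbb F$ and has $\delta\beta_j=-\dot\beta_j$. By (11), every angle $\psi$ of depth $r-1$ satisfies $\delta y(\psi)=\dot\psi\cos\psi/\pi$. The positive polynomial $P$ contains a variable of depth $r-1$, and all its arguments equal $1$ at $\vartheta=0$. Hence

$$
\delta\cos\theta\text{ is holomorphic, and its value at }0\text{ is nonzero with the sign of }\dot\theta.\tag{12}
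$$

In particular, $\cos\theta\notin\mathbb F$.

*Part 1.* Let $\theta_1,\dots,\theta_s$ be pairwise incommensurable angles of depth $r$. By Lemma 2, $\sin\theta_j\notin\mathbb F(\beta)$. Also $\sin\theta_j\sin\theta_l\notin\mathbb F(\beta)$ for $j\ne l$. Otherwise, Lemma 2 would give $\cos\tilde a\theta_j=\cos a\theta_l$, and so $\tilde a\theta_j=\pm a\theta_l$.

Let $\Gamma$ be the Galois group of the extension of $\mathbb F(\beta)$ generated by these sines. We have just shown that the characters

$$
\chi_j(\gamma)=\frac{\gamma(\sin\theta_j)}{\sin\theta_j}\in\{\pm1\}
$$

are nontrivial and distinct. Moreover, $\gamma(e^{i\theta_j})=e^{i\chi_j(\gamma)\theta_j}$.

Suppose that $\sum_jn_j\theta_j\in V_{r-1}$ with integers $n_j$. By (9), $\lambda=\prod_je^{in_j\theta_j}$ lies in $\mathbb F$, so $\Gamma$ fixes it. Orthogonality of characters gives, for each $l$,

$$
1=\prod_{\gamma\in\Gamma}\gamma(\lambda)^{\chi_l(\gamma)}=e^{in_l|\Gamma|\theta_l}.
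$$

Thus $n_l=0$.

*Part 2.* If $\tilde\theta=\pm(p/q)\theta$ with positive integers $p,q$, then $T_q(\cos\tilde\theta)=T_p(\cos\theta)$. Comparing degrees in $\beta$ shows that $p/q$ is the ratio of the degrees of $\cos\tilde\theta$ and $\cos\theta$.

*Part 3.* Suppose that $q\tilde\theta=p\theta$ with nonzero integers $p,q$. For any angle $\psi$ of depth $r$, we have $\delta\cos\psi=i\sin\psi\cdot\delta(e^{i\psi})/e^{i\psi}$. The logarithmic derivative of $(e^{i\tilde\theta})^q=(e^{i\theta})^p$ therefore gives

$$
q\,\frac{\delta\cos\tilde\theta}{\sin\tilde\theta}=p\,\frac{\delta\cos\theta}{\sin\theta}.
$$

By (12), both quotients have a simple pole at $0$ with positive residue. Hence $p/q>0$, and the two slopes have the same sign. ∎

### C.3 Completing the proof

Assume (3). Suppose that some direct angle of $A$ is commensurable with no direct angle of $B$. Choose such an angle of maximal depth $r$, and let $\mathcal C$ be its commensurability class. The class contains no mirrored angle of $B$ either. This follows from Lemma 3 if $r=1$, and from part 3 of Proposition 1 otherwise.

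By part 1 of Proposition 1, representatives of the classes form a basis of the span of all angles. There is thus a derivation $\delta$ over $\mathbb C(u)$ with

$$
\delta\theta=-\dot\theta\quad\text{for }\theta\in\mathcal C,\qquad\delta\theta=0\quad\text{for all other angles.}
$$

We claim that $\delta\cos\theta=0$ for every angle.

- For angles of $B$, direct or mirrored, this follows by induction on depth from (8) and (11), because none of them lies in $\mathcal C$.
- For angles of $A$ of depth at most $r$, it follows from (9), because $\delta$ vanishes on $K_{r-1}$.
- Every deeper angle of $A$ is commensurable with an angle of $B$, by the choice of $r$. Its cosine is algebraic over a cosine from the first case.

Hence (11) applies to every angle, and it gives $\delta\Theta_B=\delta\Theta_B^*=0$.

At $\vartheta=0$, all arguments of $\hat\Theta_A$ equal $1$. There, both $\delta y(\theta)$ and $\delta z(\theta)$ equal $\dot\theta/\pi$ for $\theta\in\mathcal C$, and both vanish for the other angles. By (F1),

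$$
(\delta\Theta_A)(0)>0\ge(\delta\Theta_A^*)(0).
$$

This contradicts (7). The same argument applies with $A$ and $B$ exchanged. Parts 1 and 2 of Proposition 1 give the equality of depths and the form of the ratio. ∎

## D Proof of Theorem 3: Realizing Every Rational Factor

**Lemma 5.**

1. *If $R,Q\in\mathbb R[u]$ are positive and have the same monomials, then a dense gate built without ReLUs has kernels $(R,Q)$.*
2. *Let $P(u)$ be a layer with angle $\theta$. Let $q,w,S\in\mathbb R[u]$ be positive, with $w$ and $qP$ having the same monomials. Then some $\Pi$-Net whose only layer is $P$ has NTK $q\,y(\theta)+w\,z(\theta)+S$.*

*Proof.* A product of $j$ fresh gates $Wx$, each with rate $\epsilon$, has kernels $(u^j,j\epsilon u^j)$. For $j=0$, use the constant source. For each monomial $u^j$ of $R$, connect this node to a dense gate with variance $R_j$ and rate $Q_j/R_j-j\epsilon$, where subscripts denote coefficients. These rates are positive for small $\epsilon$. This proves part 1.

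For part 2, write $q=\sum_jq_ju^j$ over its nonzero terms. Split each coefficient of $w$ equally among the ways of writing its monomial as a monomial of $q$ times a monomial of $P$. This gives $w=\sum_jq_ju^jQ^{(j)}$, where each $Q^{(j)}$ is positive and has the monomials of $P$.

For each $j$, multiply a gate with kernels $(u^j,u^j/2)$ by the ReLU of a gate with kernels $(P,Q^{(j)})$. Connect the product to the output with variance $q_j$ and rate $1/2$. It contributes $q_ju^j\big(y(\theta)+Q^{(j)}z(\theta)\big)$. Part 1 supplies further output edges that contribute $S$. ∎

Necessity in Theorem 3 follows from Theorem 2. For sufficiency, take $P\in\mathcal A$ and $\tilde P\in\mathcal B$ with angles $\theta$ and $\tilde\theta=\rho\theta$. Differentiating this relation in $u$ gives

$$
\tilde P'\sin\theta=\rho P'\sin\tilde\theta.
$$

Neither sine vanishes at $u=0$, so $P'$ and $\tilde P'$ vanish there to the same order. Since both biases are nonzero, the positive polynomials $P\tilde P'$ and $\tilde PP'$ have the same lowest exponent. They also have the same degree. Multiplying by $(1+u)^s$ with $s$ large fills all gaps between these two exponents. Put

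$$
q=(1+u)^s\tilde P',\qquad\tilde q=\rho(1+u)^sP',\qquad S=qP+\rho\tilde q\tilde P.
$$

Then $qP$ and $\tilde q\tilde P$ have the same monomials, and $q\sin\theta=\tilde q\sin\tilde\theta$. Lemma 5 provides a network with the single layer $P$ and a network with the single layer $\tilde P$, whose NTKs are respectively

$$
q\,y(\theta)+\rho\tilde q\tilde P\,z(\theta)+\frac S\rho=\frac{q\sin\theta}{\pi}+S\Big(z(\theta)+\frac1\rho\Big),
$$

$$
\tilde q\,y(\tilde\theta)+\frac{qP}{\rho}\,z(\tilde\theta)+S=\frac{\tilde q\sin\tilde\theta}{\pi}+S\Big(\frac{z(\tilde\theta)}{\rho}+1\Big).
$$

Both brackets equal $1+1/\rho-\theta/\pi$, so the NTKs agree.

Carry out this construction for every commensurable pair in $\mathcal A\times\mathcal B$, and add the outputs on each side. The NTKs add, and the layer sets are exactly $\mathcal A$ and $\mathcal B$. ∎

## E Proof of Theorem 4: The Bias Threshold

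**Lemma 6.** *Let $P\ne\tilde P$ be layers of degree at most $N$, with $T_{\tilde a}(P)=T_a(\tilde P)$ as polynomials for some $a,\tilde a\ge1$. Then one of them has bias at least $\sin(\pi/2N)$.*

*Proof.* Comparing degrees gives $\tilde a/a=\deg\tilde P/\deg P$. On the open unit cube, $P$ and $\tilde P$ take values in $(0,1)$, so their arccosines are real analytic. Near $(1,\dots,1)$ both arccosines are small, so $\tilde a\arccos P=a\arccos\tilde P$ there. By analyticity and continuity,

$$
\arccos\tilde P=\frac{\deg\tilde P}{\deg P}\,\arccos P
$$

on the closed cube. The degrees differ because $P\ne\tilde P$, and we may assume $\deg\tilde P<\deg P$. Since $P(0)\ge0$, we obtain $\arccos\tilde P(0)\le\frac{N-1}{N}\cdot\frac\pi2$. Hence $\tilde P(0)\ge\sin(\pi/2N)$. ∎

**Part 1.** Put $\mathcal L=\mathcal L(A)\cup\mathcal L(B)$ and $y_P=y(\theta_P)$. We show by induction on depth that distinct layers in $\mathcal L$ have incommensurable angles.

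Suppose that this holds below depth $r$. By Proposition 1 and (10), $u$ and the $\theta_Q$ of depth less than $r$ are algebraically independent. Each of these angles satisfies

$$
\theta_Q=\pi-\frac{\pi y_Q-\sin\theta_Q}{\cos\theta_Q}.
$$

By (8), it is algebraic over the field generated by $u$ and these $y_Q$. Counting transcendence degrees shows that $u$ and these $y_Q$ are algebraically independent as well.

If two layers of depth $r$ satisfy $\tilde a\theta_P=a\theta_{\tilde P}$, then $T_{\tilde a}(P)=T_a(\tilde P)$ holds as an identity of functions. By this independence, it holds as an identity of polynomials. Lemma 6 forces $P=\tilde P$. Layers of different depths are incommensurable by Proposition 1, so the induction is complete. Theorem 2 now gives $\mathcal L(A)=\mathcal L(B)$.

**Part 2.** The argument above shows that $K=\mathbb C(u,(y_P)_{P\in\mathcal L})$ is a rational function field in these generators. Call a set $I\subseteq\mathcal L$ *thin* if its members have distinct depths, and put $s_I=\prod_{P\in I}\sin\theta_P$.

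We claim that $s_I/s_J\notin K$ for distinct thin sets $I,J$. Otherwise, $\prod_{P\in I\triangle J}(1-P^2)$ would be a square in $K$. Choose $P\in I\triangle J$ of maximal depth $r$, and a variable $X_1$ of depth $r-1$ that occurs in $P$. Layers of smaller depth do not contain $X_1$, and at most one other member $\tilde P$ of $I\triangle J$ has depth $r$. If there is no such member, we contradict part 1 of Lemma 2. If there is one, part 2 of that lemma and Lemma 6 contradict the bound on the biases. This proves the claim.

The Galois group of $K\big((\sin\theta_P)_P\big)$ over $K$ thus acts on the $s_I$ by distinct characters. They are therefore linearly independent over $K$. By (2),

$$
z(\theta_P)=\frac{y_P-\pi^{-1}\sin\theta_P}{\cos\theta_P}.
$$

So $z_I=\prod_{P\in I}z(\theta_P)$ is a nonzero $K$-multiple of $s_I$ plus a $K$-combination of the $s_J$ with $J\subsetneq I$. Hence the $z_I$, for thin $I$, are linearly independent over $K$ too.

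By (F2), each NTK is a combination of these $z_I$, with coefficients that are polynomials in the independent generators of $K$. Thus $\Theta_A=\Theta_B$ implies $\hat\Theta_A=\hat\Theta_B$, and the converse is immediate. The statement about output polynomials follows from (F3).

**Part 3.** Apply Theorem 3 to $\mathcal A=\{T_N(G)\}$ and $\mathcal B=\{T_{N-1}(G)\}$ from (4). The resulting networks are isospectral and have different layers. By (F1), their symbolic NTKs differ. As $t\downarrow\cos(\pi/2N)$, the two biases satisfy

$$
T_N(t)\to0,\qquad T_{N-1}(t)\to\cos\frac{(N-1)\pi}{2N}=\sin\frac{\pi}{2N}.
$$

Both therefore fall below any given number larger than $\sin(\pi/2N)$. ∎
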